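# The Loop Index of Determinised Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop index of a deterministic automaton on $wv^\omega$ is the number of letters it reads before entering its final cycle. Michaliszyn and Otop showed that deterministic Büchi automata can be learned in polynomial time from a teacher who reports this number. We ask how large the loop index is, and how hard it is to compute, when the automaton is the determinisation of a Büchi automaton with $n$ states.

The answer separates the two classical determinisation constructions. The Muller–Schupp automaton enters its final cycle within $2n^2+n$ copies of $v$, which no construction can improve by more than a factor of $2+o(1)$. Its loop index is computable in polynomial time from the nondeterministic automaton. Safra's automaton needs $e^{(1+o(1))\sqrt{n\ln n}}$ copies of $v$ in the worst case, and deciding whether its loop index is below a given bound is PSPACE-complete, even over a one-letter alphabet.

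## 1 Introduction

In active learning [2], an algorithm reconstructs a hidden automaton by questioning a teacher. For automata on infinite words, Michaliszyn and Otop [15, 16] supplemented membership and equivalence queries with *loop-index queries*, which ask when the target automaton starts cycling on a given word $wv^\omega$. These queries yield a polynomial-time learner for deterministic Büchi automata.

Such a learner needs a teacher who can answer them. It is argued in [15] that being able to run the target and compare its states is enough, and that this covers implicitly given automata that are too large to build. The simulation may, however, take as many copies of $v$ as the target has states. For an implicitly given automaton this bound is exponential.

**The question.** The standard implicit description of a deterministic $\omega$-automaton is a nondeterministic Büchi automaton (NBA) together with a determinisation construction. A teacher who holds an NBA answers membership queries in polynomial time. We ask whether the same is true of loop-index queries. Behind this lies a combinatorial question: *how long does a determinised automaton take to settle on a periodic input?*

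For finite words the answer is classical. The subset construction settles within $(n-1)^2+1$ periods, although its final cycle can be superpolynomially long [24, 26]. For infinite words we know of no earlier bound other than the number of states, $2^{O(n\log n)}$, and of no algorithm better than simulation in polynomial space.

**Results.** We answer both questions for the constructions of Safra [22] and of Muller and Schupp [18], in the form given by Löding and Pirogov [14]. In that form they use the same data structure, have the same bound $O(n!^2)$ on the number of states, and differ in a single operation. Their loop indices behave very differently.

| Construction | Periods needed to settle, worst case | Computing the loop index |
|---|---|---|
| Muller–Schupp | between $(n-1)^2+1$ and $2n^2+n$ | polynomial time |
| Safra | $e^{(1+o(1))\sqrt{n\ln n}}$ | PSPACE-complete |

The quadratic lower bound applies to every determinisation construction. The hardness result holds over a one-letter alphabet, where membership and equivalence queries both take polynomial time. Thus loop-index queries can be much harder than the other two kinds, but a teacher who holds an NBA can always choose a target for which they are easy.

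**Paper organization.** Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 defines the two constructions. We bound their loop indices in Section 5. Section 6 contains the algorithm and Section 7 the hardness proof.

## 2 Preliminaries

**Automata and runs.** An NBA $\mathcal N=(\Sigma,Q,I,F,\Delta)$ has a non-empty set $I$ of initial states, a set $F$ of accepting states and transitions $\Delta\subseteq Q\times\Sigma\times Q$. It accepts an infinite word if some run from $I$ visits $F$ infinitely often. Throughout, $n=|Q|$. We write $S\cdot x$ for the set of states reachable from $S\subseteq Q$ over a finite word $x$. A deterministic Büchi automaton is called a DBA.

The *profile* of a finite run $q_0q_1\dots q_t$ is the word $b_1\dots b_t\in\{0,1\}^t$ in which $b_i=1$ if and only if $q_i\in F$. The run *visits* $F$ if its profile contains a 1, so its first state does not count. Profiles of equal length are compared lexicographically, with $1>0$.

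**The loop index.** Let a deterministic automaton $\mathcal A$ read $wv^\omega$, where $v$ is non-empty. Its *configuration at time $t$* consists of its state after $t$ letters and the unread suffix. The *loop index* $\circlearrowleft^{\mathcal A}(w,v)$ is the first time whose configuration occurs again. We say that $\mathcal A$ *settles within $T$ periods* if $\circlearrowleft^{\mathcal A}(w,v)\le |w|+T|v|$ for all $w,v$.

Each configuration determines the next one, which gives the following fact.

**Fact 1.** *Suppose that some configuration recurs after $c>0$ steps. Then the configurations at times $t$ and $t+c$ are equal if and only if $t\ge\circlearrowleft^{\mathcal A}(w,v)$.*

**Boolean matrices.** Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ [13]. The *period* of a strongly connected graph with at least one edge is the greatest common divisor of its cycle lengths. We use the following classical result; see [24, 26].

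**Fact 2.** *Let $A$ be a Boolean $m\times m$ matrix, and let $p$ be the least common multiple of the periods of the strongly connected components of its graph that contain an edge. Then $A^{t+p}=A^t$ for all $t\ge(m-1)^2+1$.*

## 3 Related work and technical motivations

By Fact 2, the subset construction settles within $(n-1)^2+1$ periods. Wielandt's extremal graph [26] shows that this delay can be forced by the language alone.

**Example 3.** Let $n\ge2$, $Q=F=\{1,\dots,n\}$ and $I=\{1\}$. The letter $a$ labels the transitions $i\to i+1$ for $i<n$, as well as $n\to1$ and $n\to2$. The letter $b$ labels only $1\to1$. For $t>0$, the word $a^tb^\omega$ is accepted if and only if $t-n$ is a non-negative integer combination of $n$ and $n-1$. This fails for $t=(n-1)^2$ and holds for all larger $t$. In any deterministic automaton for this language, the state reached on $a^{(n-1)^2}$ therefore never recurs on $a^\omega$. Its loop index on $a^\omega$ is at least $(n-1)^2+1$.

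Büchi determinisation keeps a tree of subsets, whose nodes are created and deleted as the word is read. Fact 2 applies to each subset, but says nothing directly about the times at which these events happen. The difficulty is to control those times.

### Our results in this context

Safra's construction was refined by Piterman [20] and Schewe [23]. The Muller–Schupp construction was developed by Kähler and Wilke [11] and by Fogarty, Kupferman, Vardi and Wilke [10], who described it through lexicographically greatest profiles. The two constructions have been compared experimentally [1] and unified in [14]. This literature concerns the size and structure of the automata. To our knowledge, their transient behaviour on periodic words has not been studied.

Landau's function is familiar from the determinisation of unary automata on finite words [7]. There it measures the length of the cycle, and the path to the cycle is quadratic. We show that for Safra's construction it also measures the path.

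### Other related work

Fleischer and Shallit [9] showed that the lexicographically smallest word of each length in a regular language is a power of a short word, up to a prefix and a suffix of polynomial length. Lemma 6 is a statement of this kind with a quadratic bound. Its proof is the pigeonhole argument of Morse and Hedlund [17], and related arguments bound the lengths of matrix algebras [19]. Transients of optimal walks have also been studied for additive weights [6], where the bounds depend on the weights.

Our hardness proof uses cycles of prime length, as in [25], and conversion from residues to binary, as in [4]. Evaluating a PSPACE predicate with a long clock and a small register goes back to Cai and Furst [5]. In our case the register can only be updated by order-preserving maps. This is close in spirit to the connection between narrow planar mazes and alternation in [3].

## 4 Framework

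We recall the two constructions from [14]. Each yields a deterministic parity automaton, with priorities on transitions, that is equivalent to $\mathcal N$ and has $O(n!^2)$ states. The loop index does not depend on the priorities, so we omit them. In [14], objects created in the same step may be ranked in any order; we rank them from left to right. When no run of $\mathcal N$ survives, both automata enter an empty sink state.

**The Muller–Schupp automaton $\mathcal M(\mathcal N)$.** A state is a sequence $(S_1,\dots,S_m)$ of disjoint non-empty subsets of $Q$, carrying distinct ranks from $\{1,\dots,m\}$. The initial state is $(I)$. On a letter $a$, the automaton proceeds as follows.

1. Let $X_i=(S_i\cdot a)\setminus((S_1\cup\dots\cup S_{i-1})\cdot a)$. Replace $S_i$ by $X_i\cap F$, with rank $m+i$, followed by $X_i\setminus F$, with the rank of $S_i$.
2. Give each non-empty set the least rank found on it and on the block of empty sets directly following it.
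3. Delete the empty sets and renumber the ranks, keeping their order.

**The Safra automaton $\mathcal S(\mathcal N)$.** A state is a tree labelled with non-empty subsets of $Q$, together with a linear order of its nodes by age. Older siblings stand to the left of younger ones. The labels of the children of a node are disjoint, and their union is a proper subset of the node's label. Hence there are at most $n$ nodes. The initial state is a root labelled $I$. On a letter $a$, the automaton proceeds as follows.

1. Replace each label $S$ by $S\cdot a$, and give its node a new youngest child labelled $(S\cdot a)\cap F$.
2. Remove from each label the states that occur in an older sibling of the node or of one of its ancestors. Delete the nodes whose labels are empty.
3. Call a node *green* if its label is the union of the labels of its children. Delete all proper descendants of green nodes.
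4. Append the surviving new nodes to the age order, from left to right.

**Problem 4** (Loop-index problem). *For a fixed construction, given $\mathcal N$, words $w,v$ and a number $j$, decide whether the determinised automaton has loop index at most $j$ on $wv^\omega$.*

For both constructions the problem is in PSPACE. Configurations have polynomial size, so we can test whether the one at time $j$ recurs by simulating the automaton with a binary counter.

## 5 Theory

We first treat $\mathcal M(\mathcal N)$. Its state is determined by certain optimal walks, and long optimal walks spend almost all their time on a single short cycle. We then turn to $\mathcal S(\mathcal N)$, whose state also depends on when its nodes were last green.

### 5.1 Profiles

For $q\in I\cdot x$, let $h_x(q)$ be the greatest profile of a run from $I$ to $q$ over $x$. The following lemma adapts the description in [10] to the ranks of [14].

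**Lemma 5.** *Let $h_1>\dots>h_m$ be the distinct values of $h_x$. For $i<m$, let $d_i$ be the first position at which $h_i$ and $h_{i+1}$ differ, and let $d_m=0$. The state of $\mathcal M(\mathcal N)$ after $x$ consists of the sets $S_i=\{q\mid h_x(q)=h_i\}$, ranked in the lexicographic order of the pairs $(d_i,i)$.*

*Proof.* The claim holds for the empty word. Assume it for $x$ and consider $xa$. The word $h_{xa}(q)$ is the greatest $h_x(p)$ over the $a$-predecessors $p\in I\cdot x$ of $q$, followed by the bit of $q$. Hence the $2m$ sets of step 1 correspond to the list
$$h_11>h_10>h_21>h_20>\dots>h_m1>h_m0 .$$
The entry $h_i1$ first differs from its successor at position $|x|+1$, and $h_i0$ does so at position $d_i\le|x|$. We assign 0 to the last entry. The ranks given in step 1 are thus ordered by these positions, with ties broken from left to right.

In a sorted list, the first difference between two entries is the least of the first differences of consecutive entries between them. So the minima taken in step 2 give the claimed order on the non-empty sets. ∎

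### 5.2 Optimal walks

Fix $w$ and $v$. Consider the graph on $Q$ with an edge $p\to q$ whenever $q\in\{p\}\cdot v$. Label this edge with the greatest profile of a run from $p$ to $q$ over $v$, and label walks by concatenation. The *value* of a walk starting in $p\in I\cdot w$ is $h_w(p)$ followed by its label. Then $h_{wv^t}(q)$ is the greatest value of a walk of length $t$ from $I\cdot w$ to $q$.

Fix a linear order on $Q$. Compare walks with the same length and endpoints first by their labels, and then lexicographically by their sequences of vertices. The unique greatest walk is called *optimal*. Replacing a subwalk by a greater one makes the whole walk greater, so every subwalk of an optimal walk is optimal.

A *shape* of a walk $p_0\dots p_t$ is a triple $(i,c,k)$ of non-negative integers such that $1\le c\le n$, $\;i+c+k\le n^2$, and the sequence $p_i\dots p_{t-k}$ has period $c$.

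**Lemma 6.** *Every optimal walk of length $t\ge2n^2$ has a shape.*

*Proof.* Let $\ell=t-n^2\ge n^2$. Two of the $n^2+1$ pairs $(p_s,p_{s+\ell})$, for $0\le s\le n^2$, coincide, say those for $i<j$. The subwalks of length $\ell$ starting at $i$ and at $j$ are optimal and have the same endpoints, so they are equal. For $k=n^2-j$, the sequence $p_i\dots p_{t-k}$ therefore has period $j-i$. Let $c\le j-i$ be its least period. Then $i+c+k\le n^2$ and $i+2c\le j+\ell=t-k$.

Suppose that $c>n$. Then $p_r=p_s$ for some $i\le r<s<i+c$. The subwalks of length $c$ starting at $r$ and at $s$ lie in the periodic part, so they are closed walks at the same vertex. Being optimal, they are equal. Since each covers a full period, $s-r<c$ is also a period, a contradiction. ∎

**Theorem 7.** *The automaton $\mathcal M(\mathcal N)$ settles within $2n^2+n$ periods. More precisely, for $P=\mathrm{lcm}(1,\dots,n)$ and $t\ge2n^2+n$, it reaches the same state on $wv^t$ and on $wv^{t+P}$.*

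*Proof.* Consider walks that start in $I\cdot w$, each with a chosen shape. For such a walk $\pi$ of length $t$ and shape $(i,c,k)$, let $\pi^+$ be obtained by inserting $P/c$ further copies of the closed walk $p_i\dots p_{i+c}$ at position $i$. This map preserves endpoints and is a bijection between shaped walks of lengths $t$ and $t+P$. By Lemma 6, all values of $h_{wv^t}$ and $h_{wv^{t+P}}$ are attained on shaped walks.

Let $\xi$ be the value of the infinite walk that follows $\pi$ for $i$ steps and then repeats the closed walk forever. Let $z$ be the label of the last $n^2$ edges of $\pi$, and put $L=|w|+(t-n^2)|v|$. The values of $\pi$ and $\pi^+$ are
$$\xi[1,L]\,z\qquad\text{and}\qquad \xi[1,L+P|v|]\,z .$$

Take a second shaped walk $\pi'$ of length $t$, with corresponding $i',c',\xi',z'$. There are two cases.

- Suppose $\xi\neq\xi'$. After position $|w|+\max(i,i')|v|$, these words have periods $c|v|$ and $c'|v|$. Infinite words with periods $r$ and $r'$ that agree on their first $r+r'$ letters are equal [8]. Since $\max(i,i')+c+c'\le n^2+n\le t-n^2$, the words $\xi$ and $\xi'$ differ within their first $L$ letters. Passing to $\pi^+$ and $\pi'^+$ changes neither the order of the two values nor the position of their first difference.
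- Suppose $\xi=\xi'$. At both lengths the values compare as $z$ and $z'$ do. Their first difference, if there is one, lies after position $L$ and moves by $P|v|$.

Thus, if $\pi$ attains $h_{wv^t}(q)$, then $\pi^+$ attains $h_{wv^{t+P}}(q)$. The same states are reachable at both lengths, and their greatest profiles are in the same order. The positions of first differences are transformed by a single strictly increasing map, which fixes those up to $L$ and adds $P|v|$ to the others. By Lemma 5, the two states are equal. ∎

By Example 3, no determinisation construction improves this bound by more than a factor of $2+o(1)$.

### 5.3 Safra trees

For a node $x$ present at time $t$, we define three sets $D_t\subseteq C_t\subsetneq U_t$:

- $D_t$ is the union of the labels of the older siblings of $x$ and of its ancestors;
- $C_t$ is the union of $D_t$ and the labels of the children of $x$;
- $U_t$ is the union of $D_t$ and the label of $x$.

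We write $D_t(x)$, and so on, when the node is not clear from the context.

**Lemma 8.** *Suppose that the next letter is $a$ and that no proper ancestor of $x$ is green in this transition. Then $x$ survives if and only if $D_t\cdot a\neq U_t\cdot a$. In that case, $D_{t+1}=D_t\cdot a$ and $U_{t+1}=U_t\cdot a$. Moreover, let*
$$C'=(C_t\cdot a)\cup(U_{t+1}\cap F).\tag{1}$$
*If $C'=U_{t+1}$, then $x$ is green and $C_{t+1}=D_{t+1}$. Otherwise, $x$ is not green and $C_{t+1}=C'$.*

*Proof.* Among the nodes that define $D_t$, step 2 keeps the leftmost occurrence of each state. The union of their labels therefore becomes $D_t\cdot a$. The label of $x$ becomes $(U_t\cdot a)\setminus(D_t\cdot a)$. The union of the labels of its children, including the new one, becomes $C'\setminus(D_t\cdot a)$. The claim now follows from step 3. ∎

Call a time a *breakpoint* if the tree at that time has exactly one node. Time 0 is a breakpoint. As long as some run of $\mathcal N$ survives, Lemma 8 applied to the root gives the following rule.

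> (∗) The breakpoint following a breakpoint $s$ is the least $t>s$ such that every state reachable at time $t$ is reached by a run that is in $F$ at one of the times $s+1,\dots,t$.

Each breakpoint depends on the previous one, so the sequence of breakpoints can carry information over a long time.

**Lemma 9.** *For every $n\ge3$, there is an NBA $\mathcal N$ over $\{a\}$ with $n$ states such that $\mathcal S(\mathcal N)$ has loop index $g(n-1)-1$ on $a^\omega$.*

*Proof.* Choose $c_1,\dots,c_r$ with sum $n-1$ and least common multiple $p=g(n-1)\ge2$. Take disjoint cycles $\mathbb Z_{c_1},\dots,\mathbb Z_{c_r}$ of accepting states, with transitions $i\to i+1$ and with the residue $1$ initial in each. Add a non-accepting state $\tau$ without successors. It is entered from every cycle state except the residues $-1$.

At time $t\ge1$, the state $\tau$ is reachable unless $t\equiv-1\pmod p$. By (∗), a breakpoint $s$ is followed by $s+1$ if $s+1\equiv-1\pmod p$, and by $s+2$ otherwise. So $p-1$ and $2p-1$ are breakpoints, and the root has the same label at both times. The breakpoints in $[0,p-2]$ are the even numbers, and those in $[p-1,2p-2]$ are the numbers with the parity of $p-1$. Hence exactly one of $p-2$ and $2p-2$ is a breakpoint. By Fact 1, the loop index is $p-1$. ∎

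For this NBA, the Muller–Schupp automaton has loop index 1.

### 5.4 The upper bound for Safra trees

Let $S\circ x$ be the set of states reachable from $S$ over $x$ by a run that visits $F$. A non-empty word $u$ is *idempotent* if $S\cdot uu=S\cdot u$ and $S\circ uu=S\circ u$ for all $S\subseteq Q$.

**Lemma 10.** *If $u$ is idempotent, then $\circlearrowleft^{\mathcal S(\mathcal N)}(w,u)\le|w|+4n|u|$.*

*Proof.* We call the time $|w|+j|u|$ *stage $j$*. If $I\cdot wu$ is empty, the automaton is in its sink from stage 1 on. Otherwise, the root is never deleted. Call a node *permanent* if it is never deleted. Once a permanent node exists, none of its proper ancestors is ever green, so Lemma 8 always applies to it.

Let $x$ be permanent and present at stage $k$. By idempotence, $D_t$ and $U_t$ take the same values $D$ and $U$ at all stages from $k+1$ on. Put $K=U\circ u$. Then $K\cdot u\subseteq U\circ uu=K$.

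For a set between $D_t$ and $U_t$, define its *free evolution* by iterating (1) without ever resetting. The free evolution is monotone in the starting set and stays between $D_t$ and $U_t$. Once it equals $U_t$, it does so forever. From stage $k+1$ on, one copy of $u$ takes a set $X$ to $(X\cdot u)\cup K$, and further copies leave this set unchanged. We distinguish two cases.

*Case 1: $D\cup K=U$.* Every free evolution starting at a stage from $k+1$ on reaches $U$ by the next stage. So $x$ is green in every copy of $u$ after stage $k+1$, and it has no permanent children.

At a stage $j\ge k+2$, the set $C_t$ is the free evolution of $D_s$, where $s$ is the last time at which $x$ was green. It depends only on the offset of $s$ in the preceding copy of $u$. By monotonicity, it can only shrink as this offset grows. Its possible values thus form a chain of proper subsets of $U$, so there are at most $n$ of them. The value at one stage determines the value at the next. Hence these values are periodic from stage $k+n+1$ on.

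*Case 2: $D\cup K\neq U$.* The free evolution of $D$ from stage $k+1$ equals $D\cup K$ at all later stages, so it never reaches $U_t$. If $x$ is green after stage $k+1$, then from that moment $C_t$ is contained in this evolution, and $x$ is never green again. Moreover, a free evolution from stage $k+1$ reaches $U_t$ by stage $k+2$ or not at all. So $x$ is never green after stage $k+2$, and $C_t$ takes a constant value $C$ at all stages from $k+3$ on.

Let $y$ be a child of $x$ created after stage $j\ge k+3$ and present at stage $j+1$. At stage $j+1$ we have
$$C\cdot u\subseteq D_t(y)\subseteq U_t(y)\subseteq C .$$
One more copy of $u$ takes both $D_t(y)$ and $U_t(y)$ to $C\cdot u$, so $y$ is deleted. Hence all permanent children of $x$ are present at stage $k+3$.

By induction on depth, all permanent nodes are present at stage $3n-3$. We now use $k=3n-3$ for all of them. Let $\Gamma_j$ be the tuple of their sets $C_t$ at stage $j$. By the two cases, the sequence $(\Gamma_j)$ is periodic from $j=k+n+2=4n-1$ on. It remains to show that, for $j\ge k+2$, the state at stage $j+1$ is a fixed function of $\Gamma_j$.

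First, no non-permanent node is present at both stages $j$ and $j+1$. It suffices to check this for a child $y$ of a permanent node $x$. In Case 1, $x$ is green between the two stages. In Case 2, Lemma 8 applies to $y$ from stage $j$ on. If $y$ survives until stage $j+1$, then by idempotence $D_t(y)\ne U_t(y)$ at all later stages, and $y$ is permanent.

Second, $\Gamma_j$ determines the sets $D_t,C_t,U_t$ and the green times of all permanent nodes throughout the next copy of $u$. These determine when a permanent node $x$ acquires a child $y$. If this happens at time $t$ on a letter $a$, then $D_t(y)=C_{t-1}(x)\cdot a$ and $U_t(y)=C_t(x)$. The subtree of $y$ then evolves according to these two sets and the input, until it becomes empty or $x$ is green. So $\Gamma_j$ determines the labelled tree at stage $j+1$, and the creation times of its non-permanent nodes relative to stage $j$. It also determines the age order, since the permanent nodes come first in a fixed order, and nodes created together are ordered from left to right.

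Consequently, the state at stage $4n$ occurs again at a later stage. ∎

To apply the lemma to an arbitrary $v$, let $A$ and $B$ be the Boolean matrices of the maps $S\mapsto S\cdot v$ and $S\mapsto S\circ v$. The $t$-th power of
$$\begin{pmatrix}A&B\\0&A\end{pmatrix}$$
consists of the corresponding matrices for $v^t$. The strongly connected components of this matrix are two copies of those of $A$, so the number $p$ in Fact 2 is at most $g(n)$. Let $t$ be the least multiple of $p$ with $t\ge(2n-1)^2+1$. Then $v^t$ is idempotent and $t\le g(n)+4n^2$. Together with Lemma 9, this gives the following.

**Theorem 11.** *The automaton $\mathcal S(\mathcal N)$ settles within $4n(g(n)+4n^2)$ periods, and for every $n\ge3$ some NBA requires $g(n-1)-1$ periods. The worst case is therefore $e^{(1+o(1))\sqrt{n\ln n}}$.*

## 6 Algorithm

Theorem 7 does not make simulation efficient, because the final cycle may be too long to traverse. It does give a multiple of the cycle length, and we can jump ahead by that amount. Algorithm 1 does this for each candidate value of the loop index.

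**Algorithm 1** The loop index of $\mathcal M(\mathcal N)$ on $\alpha=wv^\omega$.

```
1: procedure LOOPINDEX(N, w, v)
2:     c := lcm(1, ..., n) · |v|
3:     for j := 0, 1, 2, ... do
4:         if α[i] = α[i+|v|] for all j < i ≤ |w| then
5:             if STATE(N, α[1,j]) = STATE(N, α[1,j+c]) then
6:                 return j
```

### 6.1 Computing distant states

A *straight-line program* (SLP) is an acyclic grammar with a single rule, $X\to a$ or $X\to YZ$, for each nonterminal. Equality of two words given by SLPs is decidable in polynomial time [21]. An SLP for a prefix of given length is easy to construct. Binary search therefore finds the first difference of two such words, and their order, in polynomial time.

The procedure STATE receives a word $x$ as an SLP and returns the state of $\mathcal M(\mathcal N)$ after $x$. For a nonterminal $X$, let $H_X(p,q)$ be the greatest profile of a run from $p$ to $q$ over the word of $X$, if such a run exists. For a rule $X\to YZ$ we have
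$$H_X(p,q)=\max_{r\in Q}\,H_Y(p,r)\,H_Z(r,q),$$
where undefined terms are omitted.

We build one SLP for all these profiles, bottom up. Each rule of the input takes at most $n^3$ comparisons and adds at most $n^2$ rules. Finally, we compute $h_x(q)=\max_{p\in I}H_X(p,q)$ for the start symbol $X$, sort these profiles and find the first differences of neighbours. Lemma 5 gives the state.

### 6.2 Complexity and correctness

By Theorem 7, the configuration at time $|w|+(2n^2+n)|v|$ recurs after $c$ steps. Line 4 tests whether the unread suffixes at times $j$ and $j+|v|$ are equal. By Fact 1 for the one-state automaton, this is the same as their equality at times $j$ and $j+c$. Lines 4 and 5 thus compare the configurations at times $j$ and $j+c$. By Fact 1, the algorithm returns the loop index, and it does so after polynomially many iterations.

The number $c$ has $O(n\log n+\log|v|)$ bits. Repeated squaring therefore gives SLPs of polynomial size for the words in line 5.

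**Theorem 12.** *Given $\mathcal N$, $w$ and $v$, the loop index of $\mathcal M(\mathcal N)$ on $wv^\omega$ can be computed in polynomial time.*

The main learner of [15] expects a DBA with accepting states as its target. The theorem carries over to this setting.

**Corollary 13.** *If the language of an NBA $\mathcal N$ is recognised by some DBA, then it is recognised by a DBA with $O(|\Sigma|\,n!^2)$ states whose membership and loop-index queries can be answered from $\mathcal N$ in polynomial time.*

*Proof.* Take the automaton that starts in a fresh state and afterwards stores the last transition of $\mathcal M(\mathcal N)$. It recognises the language with priorities on states, and its loop index is always that of $\mathcal M(\mathcal N)$ plus one. A deterministic parity automaton for a DBA-recognisable language admits an equivalent Büchi condition on the same transition structure [12]. Membership queries are answered directly on $\mathcal N$. ∎

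## 7 Hardness

In Lemma 9, the breakpoints remembered one bit. We now use them as a register that evaluates a quantified Boolean formula.

### 7.1 Programs

A *program of width $W$* is a list of $m$ instructions, numbered from 0. Instruction $i$ consists of a modulus $p_i$, written in unary, and a non-decreasing map $f_{i,r}$ from $\{0,\dots,W-1\}$ to itself for each residue $r$ modulo $p_i$.

A token starts at position 0, and the program runs in rounds $b=0,1,2,\dots$. In round $b$, the maps $f_{i,\,b\bmod p_i}$ are applied to the token for $i=0,\dots,m-1$. Let $x_j$ be its position after $j$ maps have been applied in total.

**Lemma 14.** *From a program one can construct, in polynomial time, an NBA $\mathcal N$ over $\{a\}$ such that the breakpoints of $\mathcal S(\mathcal N)$ on $a^\omega$ are exactly the times $jW+x_j$. If $R$ is a common multiple of the moduli and $t\ge2W$, then the same states of $\mathcal N$ are reachable at times $t$ and $t+mWR$.*

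*Proof.* Write a time as $s=(bm+i)W+x$ with $0\le i<m$ and $0\le x<W$, and say that $s$ *belongs to* instruction $i$. Define
$$\nu(s)=(bm+i+1)W+f_{i,\,b\bmod p_i}(x).$$
The function $\nu$ is non-decreasing and satisfies $s<\nu(s)<s+2W$. If $s$ belongs to $i$, then $\nu(s)-s$ depends only on $s$ modulo $mWp_i$.

For each instruction $i$, take a cycle $\mathbb Z_{mWp_i}$ of accepting states with initial state 0. To each state $s$ of this cycle that belongs to $i$, attach a fresh path of $\nu(s)-s-1$ non-accepting states, whose last state has no successor.

At each time $s$, one path is launched, and it is occupied at times $s+1,\dots,\nu(s)-1$; this range may be empty. A path state reachable at a given time is reached by only one run, which was last in $F$ at the launch. By (∗), the breakpoint after $s$ is the first later time at which all launches made at times up to $s$ have expired. This time is $\max_{s'\le s}\nu(s')=\nu(s)$, and the first claim follows by induction. The second holds because the cycle lengths divide $mWR$ and the paths are shorter than $2W$. ∎

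### 7.2 Guarded moves

An *atom* is a condition of the form $b\bmod p\in Z$ on the round number, where $Z$ is a set of residues. A *guard* is a formula built from atoms with $\wedge$ and $\vee$. The negation of an atom is an atom, so negations can be eliminated.

**Lemma 15.** *Let $x<y$ be positions, and let $\varphi$ be a guard with at most $y-x$ occurrences of atoms. There is a list of $O(|\varphi|)$ instructions that fixes all positions outside $[x,y-1]$, and sends $x$ to $y$ if $\varphi$ holds and to $x$ otherwise.*

*Proof.* For an atom, one instruction sends all of $[x,y]$ to $y$ if the atom holds, and is the identity otherwise. For $\varphi_1\vee\varphi_2$, concatenate the lists for $\varphi_1$ and $\varphi_2$, both from $x$ to $y$. For $\varphi_1\wedge\varphi_2$, let $z$ be $x$ plus the number of occurrences of atoms in $\varphi_1$. Use the list for $\varphi_1$ from $x$ to $z$, then the list for $\varphi_2$ from $z$ to $y$, and finally send all of $[x,y-1]$ to $x$. All these maps are non-decreasing. ∎

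The mirror image of this construction moves the token downwards. Choose equally spaced positions, called *levels*, with spacing at least the size of every guard in use. We can then program *guarded moves*: if $\varphi$ holds, a token on a given level goes to a given adjacent level, while a token on any other level stays there.

Guards can also read the round number in binary. Let $R$ be the product of the first $r$ primes. For each of these primes $p$, let $e_p\in[0,R-1]$ be congruent to $b$ modulo $p$ and to 0 modulo the others. Each bit of $e_p$ is an atom. The number $b\bmod R$ is the unique one among $\sum_pe_p-jR$, for $0\le j<r$, that lies in $[0,R-1]$. Iterated addition, subtraction and comparison have standard circuits of fan-in two and logarithmic depth. Unfolding them gives, in time polynomial in $r$, a guard for each bit of $b\bmod R$.

### 7.3 Evaluating a formula

Let $\Phi=\mathsf Q_ky_k\dots\mathsf Q_1y_1\,\psi(y_1,\dots,y_k)$ be a quantified Boolean formula with $k\ge2$. Let $R>2^{k+1}$ be the product of the first $k+2$ primes.

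**Lemma 16.** *One can construct in polynomial time a program of width $W>1$, whose moduli divide $R$, with the following properties. The token is at 0 at the start of round $2^k$. At the start of rounds $R$, $R+2^k$ and $2R$, it is at $W-1$ if $\Phi$ is true and at 0 if $\Phi$ is false.*

*Proof.* We use levels $-(k+1),\dots,k+1$, with the lowest at position 0 and the highest at $W-1$. In this proof, $b$ is the round number modulo $R$, and $b_1,b_2,\dots$ are its bits, least significant first. A round is *active* if $2^k\le b<2^{k+1}$. In other rounds all guards are false.

When $b=2^k$, the program first brings the token to level 0 by guarded moves from both ends inwards. Every active round then performs the following steps in order.

- *Step 0.* Move from level 0 to level $1$ if $\psi(b_1,\dots,b_k)$ holds, and to level $-1$ otherwise.
- *Step $j$, for $1\le j\le k$*, performed only if $b_1=\dots=b_{j-1}=1$. Let $\sigma=1$ if $\mathsf Q_j=\exists$, and $\sigma=-1$ otherwise. Move from level $\sigma j$ to $\sigma(j+1)$. If $b_j=1$, move from level $-\sigma j$ to $-\sigma(j+1)$. If $b_j=0$, move from level $-\sigma j$ to 0, one level at a time.

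A *$j$-block* consists of $2^j$ consecutive active rounds that agree on all bits above $b_j$. Its *value* is the truth value of $\mathsf Q_jy_j\dots\mathsf Q_1y_1\,\psi$, with the remaining variables set to those bits. We claim that if the token is on level 0 before the first step of a $j$-block, then after step $j$ of its last round it is on level $j+1$ if the value is true, and on level $-(j+1)$ otherwise.

This is clear for $j=0$. Let $j>0$. In the time span considered, no step above $j$ is performed, and step $j$ is performed only at the ends of the two halves of the block. By induction, the first half takes the token to level $\pm j$.

- On level $\sigma j$, the first half decides the quantifier. The token moves to $\sigma(j+1)$, where steps $0,\dots,j$ do not affect it.
- On level $-\sigma j$, the value of the block is that of its second half. The token returns to 0. By induction, the second half takes it to the appropriate level $\pm j$, and step $j$ moves it one level outwards.

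This proves the claim. For $j=k$, it says that the active rounds leave the token on the highest level if $\Phi$ is true and on the lowest otherwise. Inactive rounds do not change its level. ∎

Apply Lemma 14 to this program, and put $\Pi=mWR$. If $t\ge2W$ and both $t$ and $t+\Pi$ are breakpoints, then the trees at these times are single nodes with the same label. The configurations are then equal.

Suppose that $\Phi$ is false. Rounds 0 and $R$ start at the same position, so $x_j=x_{j+mR}$ for all $j$. The configuration at time $2W+x_2$ recurs, and the loop index is less than $3W$.

Suppose that $\Phi$ is true. Rounds $R$ and $2R$ start at the same position, so some configuration recurs after $\Pi$ steps. However, $2^kmW$ is a breakpoint and $2^kmW+\Pi$ is not. By Fact 1, the loop index exceeds $2^kmW\ge4W$.

This reduces the truth of quantified Boolean formulas to the complement of Problem 4. By adding unused variables we may assume that $k\ge|\psi|$. Then $n$ is polynomial in $k$, while the two cases are separated by a factor of at least $2^k/3$.

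**Theorem 17.** *The loop-index problem for Safra's construction is PSPACE-complete. It remains so for the word $a^\omega$ over a one-letter alphabet and a bound given in unary. For some $\varepsilon>0$, approximating the loop index within a factor of $2^{n^\varepsilon}$ is PSPACE-hard.*

The proofs of Lemma 9 and Theorem 17 inspect only trees with one node. They therefore do not depend on how nodes are named or ranked, and they remain valid if the age order between non-siblings is dropped, as in the history trees of [23].

## 8 Conclusions and future work

The quadratic settling time of the subset construction extends to infinite words, within the usual bound $O(n!^2)$ on the number of states. The Muller–Schupp construction achieves it, and it lets a teacher answer loop-index queries without building the target. In Safra's construction, the times at which subtrees are collapsed form an additional memory. This memory lasts for superpolynomially many periods and suffices to evaluate quantified Boolean formulas.

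We have not determined the leading constant for the Muller–Schupp construction, which lies between 1 and 2. It would also be interesting to classify the intermediate merging rules of [14], and to find out how much merging is compatible with a polynomial loop index.
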